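# A Toll Argument for Washburn's Finite Allocation Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Washburn (1989) gave a pivoting method for allocating m resources to n tasks. His main theorem says that a pivot ends after finitely many steps at a new feasible basis that is no worse than the old one. We prove it by viewing the pivot as the gradual removal of a toll on the entering edge. The objective is assumed to be strictly convex, decreasing and differentiable near the nonnegative orthant, or else separable, convex and "good" in Washburn's sense. The proof uses neither his balance equation nor his nondegeneracy assumption. With empty edges always dropped from the basis, it shows that every pivot is a strict improvement.

## 1. Introduction

The subject of this note is the program P1 of Washburn (1989):

$$\text{minimize } F(x)=f(y(x)),\qquad y_j(x)=\sum_{i=1}^m E(i,j)\,x_{ij},\quad 1\le j\le n,$$

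$$\text{subject to}\quad \sum_{j=1}^n x_{ij}=b_i,\quad 1\le i\le m,\qquad x\ge 0.$$

The data $b_i$ and $E(i,j)$ are nonnegative, and every row of $E$ has a positive entry. Rows with $b_i=0$ play no part and are discarded. The function $f$ is continuous, and strictly decreasing in each argument, on a convex set $S$ containing the nonnegative orthant. The $x_{ij}$ are "allocations" and the $y_j$ are "potentials." In the motivating example, $x_{ij}$ is search effort of type $i$ spent in region $j$, and $f(y)=\sum_j V_j e^{-y_j}$ is the expected value left undiscovered.

Washburn proves three theorems. The first says that some optimal solution is supported on a forest. The second describes the solutions on a forest by a balance equation. The third, which we take as the main theorem, says that the pivot of his Extended Simplex Method terminates at a different feasible basis with no larger objective. It concerns convex "good" functions, assumes nondegeneracy, and rests on the second.

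Theorem 2 below is a strengthened form of the main theorem, under the assumptions on $f$ given in the abstract. The idea is to charge a toll on the entering edge, just high enough to make the current solution optimal, and then lower the toll to zero. The points visited by the pivot are exactly the minimizers of the tolled objective. They exist by compactness, and the minimum cannot rise while the toll falls. Short proofs of Washburn's other results are included, but the main proof uses only Lemma 1 and the remarks around equation (1).

The ingredients have precedents. Einbu (1978, 1984) obtained sparse optimal solutions and a finite algorithm for concave return functions. Forest supports are obtained by cancelling cycles in Washburn's report and in fair division (Bogomolnaia, Moulin, Sandomirskiy, and Yanovskaya (2016); Sandomirskiy and Segal-Halevi (2019)). Varying a cost coefficient goes back to Gass and Saaty (1955). Driving one reduced cost to zero while blocking variables leave is familiar in quadratic programming (van de Panne and Whinston (1964); Forsgren, Gill, and Wong (2016)). Avoiding degeneracy by keeping only positive variables is the device of Wolfe (1976). The contribution here is the use of the toll to shorten the analysis of Washburn's pivot.

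Comparisons are with the 1989 report. I have seen only the opening of its journal version (Washburn (1995)) and the abstracts of Einbu's papers.

## 2. Forests and Basic Solutions

**Definition:** An **edge** is a pair $(i,j)$ with $E(i,j)>0$, regarded as joining row $i$ to column $j$. An $m\times n$ array is **on** a set $K$ of edges if it vanishes outside $K$. The feasible allocations on $K$ form a compact convex set $X(K)$. A feasible allocation is **conservative** if its support consists of edges. A **shift** is an array whose row sums are zero.

**Lemma 1:**

a) On any cycle there is a nonzero shift $d$ such that $y(d)$ has at most one nonzero entry.

b) On a forest, the only shift with $y(d)=0$ is $d=0$.

**Proof:** A cycle through $L$ rows and $L$ columns has $2L$ edges. Setting its $L$ row sums and $L-1$ of its potentials to zero imposes only $2L-1$ homogeneous equations, which gives a). In b), the support of a nonzero $d$ would have a leaf, where the row sum or potential would consist of a single nonzero term. QED

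**Theorem 1:** P1 has a conservative optimal solution whose support has no cycle.

**Proof:** The optimal set is nonempty and compact. Choose $x$ in it with the list $(y(x),x)$ lexicographically largest. If $x_{ij}>0$ where $E(i,j)=0$, move that effort to an edge of row $i$. If the support has a cycle, add $\varepsilon d$, where $\varepsilon>0$ is small and $d$ comes from Lemma 1a, signed so that $(y(d),d)$ is lexicographically positive. Either change preserves feasibility, lowers no potential, and increases the list. This contradicts the choice of $x$. QED

The algorithms need more of $f$.

**Definition:** $f$ is **admissible** if it is strictly convex, decreasing and differentiable on an open convex set containing the nonnegative orthant.

Washburn's convex objective is required to be **good**, which means:

1) $f$ is differentiable and decreasing on the interior of $S$.

2) For each $\mu>0$ there is exactly one point $g(\mu)$ at which $f'=-\mu$.

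3) For each nonempty set $C$ of columns, $\mu>0$ and $\rho>0$, the equation $\sum_{j\in C}\mu_jg_j(z\mu)=\rho$ has a unique positive root $z$, continuous in $\rho$.

Convexity and 1) make the gradient negative and continuous. If $f$ were affine on a segment in the interior of $S$, its gradient would be constant there, contrary to 2). So a convex good function is admissible whenever the orthant is interior to $S$. The boundary case is taken up at the end of section 3. Until then $f$ is admissible.

**Definition:** Let $B$ be a set of edges meeting every row, let $x$ have row sums $b$, and put $\mu=-f'(y(x))$. Then $x$ is **stationary on** $B$ if there are numbers $\lambda_i$ with $\lambda_i=\mu_jE(i,j)$ for all $(i,j)\in B$. The **reduced costs** are $r_{ij}=\lambda_i-\mu_jE(i,j)$.

At such a point the derivative of $F$ along any shift $d$ is

$$F'(x)d=-\mu\cdot y(d)=\sum_{i,j}r_{ij}d_{ij}.\tag{1}$$

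**Definition:** A **basis** is a forest $G$ of edges meeting every row. A **basic feasible solution** is a point of $X(G)$ that is stationary on $G$.

Dropping empty edges changes neither the solution nor its multipliers, so we always take the basis of a basic feasible solution to be its support. By (1) and convexity, such a solution minimizes $F$ on $X(G)$, and it solves P1 if no reduced cost is negative. Conversely, a minimizer of $F$ on any $X(K)$ is stationary on its support, because effort can be traded in both directions between two positive entries of a row.

## 3. The Extended Simplex Method

The input to a pivot is a basic feasible solution $x^0$ with basis $G$, together with an edge $e=(I,J)$ whose reduced cost is negative. For a basis $B\subseteq G$, a **$B$-solution at level** $t$ is an array on $B+e$ that has row sums $b$, has $x_e=t$, and is stationary on $B$. Washburn's Algorithm A is as follows.

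Step 1) Set $B=G$ and start from $x^0$, at level 0.

Step 2) Raise the level, following the $B$-solutions, until $r_e$ or an allocation on $B$ reaches zero.

Step 3) Delete the empty edges from $B$.

Step 4) If $r_e=0$, or if $B$ no longer meets row $I$, stop and output the current point with basis $B+e$. Otherwise return to Step 2.

In the report the $B$-solutions are written $x(\Delta)$, and the end of Step 2 is located by separate calculations according to whether $I$ and $J$ lie in one tree or two. We have added two conventions. Ties, which nondegeneracy excludes, are settled by deleting every empty edge. If row $I$ loses its last edge in $B$, Washburn's equations leave $\lambda_I$ undetermined, and Step 4 amounts to choosing it so that $r_e=0$.

**Theorem 2:** If $f$ is admissible, Algorithm A is well defined and stops after at most $m+n$ executions of Step 2. Its output is a basic feasible solution whose basis contains $e$ and whose objective is strictly smaller than $F(x^0)$.

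**Proof:** Let $F_s(x)=F(x)+sx_e$ be the objective with toll $s$, and let $s_0>0$ be minus the reduced cost of $e$ at $x^0$.

*(i) Minimizers are unique.* If $d$ is a shift on $G+e$ with $y(d)=0$, then (1) at $x^0$ gives $s_0d_e=0$. So $d$ is on $G$, and $d=0$ by Lemma 1b. Arrays on $G+e$ with row sums $b$ are therefore determined by their potentials, and $F$ is strictly convex on them. Hence for $B\subseteq G$, $F_s$ has exactly one minimizer $x(B,s)$ on $X(B+e)$ whenever that set is nonempty. It is continuous in $s$, because the set is compact and a limit of minimizers is a minimizer.

*(ii) Removing the toll.* By (1), $F_{s_0}$ has derivative zero at $x^0$ along every shift on $G+e$, so $x^0=x(G,s_0)$. Starting with $B=G$, lower $s$ from $s_0$ to 0. Whenever $x(B,s)$ vanishes on some edges of $B$, delete them. A deletion does not move the minimizer, and there are at most $|G|\le m+n-1$ deletions.

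Since $x_e\ge0$, the minimum of $F_s$ never rises. It drops below $F(x^0)$ as soon as $s<s_0$, because at $x^0$ moving effort within row $I$ onto $e$ then has derivative $s-s_0<0$. As $x^0$ minimizes $F$ on $X(G)$, it follows that $x_e>0$ for all $s<s_0$.

The final point $x'$ thus has support $B+e$, satisfies $F(x')<F(x^0)$, and is the only minimizer of $F$ on $X(B+e)$. It is therefore stationary on $B+e$. That set has no cycle, since Lemma 1a, with the sign chosen so that $y(d)\ge0$, would supply a second minimizer $x'+\varepsilon d$. So $x'$ is a basic feasible solution.

*(iii) This process is Algorithm A.* Consider an interval of tolls over which $B$ is fixed and meets row $I$. Inside it $x(B,s)$ is positive on $B+e$, so trading effort within rows shows that $x(B,s)$ is a $B$-solution with $r_e=-s$. By continuity this also holds at the ends. There is no other $B$-solution at the same level, since by (1) each one minimizes the strictly convex $F$ among arrays on $B+e$ with that level and row sums $b$.

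For $s'<s$ in the interval, $u=x(B,s)$ and $v=x(B,s')$ have different reduced costs and so are distinct. Adding $F_s(u)<F_s(v)$ to $F_{s'}(v)<F_{s'}(u)$ gives $(s-s')(v_e-u_e)>0$. Thus the level rises continuously as the toll falls, and the interval is exactly one execution of Step 2.

Finally, if $B$ misses row $I$, then $x_e=b_I$ throughout $X(B+e)$. The toll is then a constant term and the minimizer moves no further, in agreement with Step 4. QED

**Corollary:** If $f$ is admissible, then from any basic feasible solution, and with any choice of entering edges of negative reduced cost, finitely many pivots reach an optimal solution of P1.

**Proof:** A basis $G$ determines the objective value, namely the minimum of $F$ on $X(G)$. This value strictly decreases, so no basis recurs. When no edge can enter, the solution is optimal. QED

A starting solution is obtained by giving each row's entire supply to one of its edges.

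It remains to consider good functions for which the orthant touches the boundary of $S$, such as $-\sum_j\sqrt{y_j}$. Washburn rescales the multipliers of one tree while leaving the potentials of the others fixed. This tacitly takes $f$ to be separable, $f=\sum_jf_j(y_j)$, as both of his examples are.

Theorem 2 and the Corollary hold for **every** separable convex good $f$. Such a function is strictly convex on the orthant. If 0 is an endpoint of the domain of $f_j$, condition 2) forces $f_j'(0+)=-\infty$. The input has multipliers, so its potential $y_j$ is positive for each such $j$. The same holds at every $x(B,s)$, since otherwise $F_s$ would have slope $-\infty$ from $x(B,s)$ toward the point at which $B$ became current. The path therefore stays where $f$ is differentiable, and the proof applies as written.

## 4. Implementation in the Separable Case

The balance equation is now needed only to compute the path. Washburn's second theorem, which provides it, follows from a dimension count.

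**Theorem 3:** Let $T$ be a tree with positive multipliers satisfying $\lambda_i=\mu_jE(i,j)$ on its edges. Real numbers $b_i$ and $y_j$ given at its nodes are the row sums and potentials of an array on $T$ if and only if

$$\sum_{j\in T}\mu_jy_j=\sum_{i\in T}\lambda_ib_i.\tag{2}$$

The array is then unique.

**Proof:** Each edge contributes equally to the two sides of (2), so the linear map from arrays to node data takes values in the hyperplane (2). It is one-to-one by Lemma 1b. It is onto the hyperplane because $T$ has one edge fewer than it has nodes. QED

To allow $x_e=t$, first subtract $t$ from $b_I$ and $tE(I,J)$ from $y_J$.

Suppose $f$ is separable, good and admissible. On each tree of a basis the multipliers are $z(\lambda^*,\mu^*)$, where $(\lambda^*,\mu^*)$ is fixed and $z>0$. For $0\le t\le b_I$, equation (2) becomes

$$\sum_{j\in T}\mu_j^*\,g_j(z\mu_j^*)=\rho$$

with a known $\rho\ge0$. The left side decreases continuously and strictly from $+\infty$ to negative values, so there is exactly one root. This is Washburn's calculation, and it gives the potentials and then the allocations. Taking $t=0$ shows that every basis $B$ has a **basic solution** $x^B$: an array on $B$ with row sums $b$ that is stationary on $B$, though possibly not nonnegative.

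## 5. The Manifold Suboptimization Method

Washburn's other pivot has the same input and proceeds as follows.

Step 1) If $G+e$ is a forest, set $B=G+e$ and $x=x^0$. Otherwise take $d$ from Lemma 1a with $y(d)\ge0$, move from $x^0$ along $d$ as far as feasibility allows, and let $x$ be the result and $B$ its support.

Step 2) If $x^B\ge0$, output it. Otherwise move $x$ toward $x^B$ as far as feasibility allows, replace $B$ by the support of $x$, and repeat Step 2.

The argument below is essentially his, with nondegeneracy removed.

**Theorem 4:** If $f$ is admissible and every basis has a basic solution, this pivot terminates at a strictly better basic feasible solution. Hence repeated pivots solve P1 in finitely many steps.

**Proof:** By (1), $x^B$ minimizes $F$ among arrays on $B$ with row sums $b$. By convexity Step 2 never raises $F$, and each repetition shrinks $B$. It remains to show that the first move strictly lowers $F$.

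If $G+e$ has a cycle, then $y(d)\ne0$ by part (i) of the proof of Theorem 2, so $d_e>0$ by (1). Since $x^0$ is positive on $G$, the move has positive length. It raises a potential, lowers none, and empties an edge of the only cycle.

Otherwise $0>F(x^B)-F(x^0)\ge -s_0x^B_e$, so $x^B_e>0$. Again the move has positive length, and it lowers $F$ by convexity. The last assertion follows as in the Corollary. QED

## 6. Comparison of the Proofs

Washburn constructs the path of a pivot before analyzing it. That requires the balance theorem, proved by summation identities and an induction on leaves, then a rescaling of each tree using condition 3), and then separate treatment of one tree and two. Descent is inferred from the sign of the reduced cost along the path.

In the proof of Theorem 2 the path is a family of minimizers over compact sets. Existence, feasibility and descent all come from that description, and acyclicity of the output comes from uniqueness. The bound on the number of steps, by counting deleted edges, is Washburn's.

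As in the report, finiteness refers to the number of steps, with each step carried out exactly. No bound on the number of pivots is claimed beyond the number of bases, and no procedure is claimed for computing the path when $f$ is not separable.
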